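# THE JACOBI CONDITION IN THE PROBLEM OF BOLZA WITH MULTIPLIERS DEPENDING ON THE VARIATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Along a normal extremal satisfying the strengthened Clebsch condition, the sign of the second variation is decided by a linear boundary value problem. The second variation is positive exactly when the least characteristic number of this accessory problem is positive⁽¹⁾. An abnormal extremal has many sets of multipliers, and no one of them need serve for all variations. McShane⁽²⁾ therefore introduced two conditions, stated precisely in §2.

(N) *For each variation, some nonzero multiplier satisfying the Clebsch condition makes the second variation non-negative.*

(S) *For each nonzero variation, some multiplier satisfying the strengthened Clebsch condition makes the second variation positive.*

He proved (S) sufficient for a proper weak relative minimum. Cox proved (N) necessary, Hestenes treated strong minima, and Levitin, Milyutin and Osmolovskii developed a general theory of such conditions⁽³⁾. But, as McShane pointed out, the accessory problem and its conjugate points are lost in the process. Each multiplier has its own accessory problem, and (S) may hold although every one of these has a negative characteristic number.

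Three partial substitutes are known. The first counts the negative characteristic numbers. At a minimum the count is, for some multiplier, at most the order of abnormality, while the corresponding sufficient condition allows none⁽⁴⁾. This leaves undecided the very extremals for which (S) was devised. The second is Dmitruk's condition of Jacobi type⁽⁵⁾, in which quadratic side conditions are tested on the accessory extremals themselves. The third, for forms in finitely many variables, is the spectral sequence of Agrachev and Lerario⁽⁶⁾, whose differentials are expressed through bundles of eigenvectors.

We shall show that the characteristic numbers alone decide (S), whatever the order of abnormality. We assume McShane's smoothness and rank hypotheses, and that at least one multiplier satisfies the strengthened Clebsch condition. Let $Y$ be a $k$-dimensional polytope of such multipliers. Let $\sigma_j(\lambda)$ be the characteristic numbers belonging to $\lambda$, and let $a$ be a large constant. The product

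$$\Delta(\lambda,s)=\prod_j\Big(1-\frac{s}{\sigma_j(\lambda)+a}\Big)$$

extends analytically to complex multipliers. With an explicit rational weight $w$ depending only on $Y$, we form

$$Z(s)=\int_{\mathbb R^k}\frac{w(\lambda+i\xi)}{\sqrt{\Delta(\lambda+i\xi,s)}}\,d\xi .$$

Then *(S) holds with multipliers from $Y$ if and only if the power series of $Z$ has radius of convergence greater than $a$.* For $k=0$ this is the classical criterion. For $k\geq 2$ the integration can remove the singularity due to the least characteristic number, and the first singularity which remains is the one that governs (S). The same series decide (N), apart from a case in which (N) is vacuous. For isoperimetric problems in which the arc is an extremal of each integral separately, we also obtain a criterion in terms of conjugate points alone (§9).

In finitely many variables, the inverse square root of the determinant of a linear family of forms is a Gaussian integral. Barvinok, and later Barvinok and Rudelson, used this fact to test the solvability of quadratic equations, and Gallay and Serre used a related measure to study numerical ranges⁽⁷⁾. That idea already shows that eigenvalues decide the finite-dimensional analogue of (S), and it is our starting point. It does not apply directly to the problem of Bolza. The relevant Gaussian measures are carried by non-differentiable functions, on which the second variation is undefined. We place the Gaussian measure on the linear functionals instead. The integral over the multipliers is then oscillatory, and the main step (§6) is to prove that it is positive and to bound it below.

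**2. Statement of the problem.** We use the non-parametric formulation of McShane's §10. The functional

$$\theta(\alpha)+\int_{x_1}^{x_2}f(x,z,z')\,dx$$

is to be minimized among arcs $z(x)$ in $\mathbb R^n$ and parameter vectors $\alpha$ satisfying $m<n$ differential equations $\phi(x,z,z')=0$ and end conditions $(x_1,z(x_1),x_2,z(x_2))=T(\alpha)$. All the data are of class $C^2$. We fix an admissible arc $E$ of class $C^2$ along which $\phi_{z'}$ has rank $m$.

A *multiplier* is a pair $\lambda=(\lambda^0,\mu(x))$, with $\mu$ continuous, such that $F=\lambda^0f+\mu\cdot\phi$ satisfies the Euler equations and the transversality condition on $E$. It is determined by $\lambda^0$ and the initial value of $F_{z'}$. Hence the multipliers form a finite-dimensional vector space $L$. The order of abnormality is the dimension of the subspace $\lambda^0=0$.

An *admissible variation* is a pair $\eta=[\zeta,u]$ with the following properties. The function $\zeta$ is absolutely continuous, has a square-summable derivative, and satisfies $\phi_z\zeta+\phi_{z'}\zeta'=0$. Together with the vector $u$ it satisfies the linearized end conditions. These pairs form a Hilbert space $H\neq0$, with

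$$N(\eta)=|u|^2+\int_{x_1}^{x_2}|\zeta|^2dx,\qquad \|\eta\|^2=N(\eta)+\int_{x_1}^{x_2}|\zeta'|^2dx .$$

The second variation is

$$J_2(\eta;\lambda)=\Omega(u;\lambda)+\int_{x_1}^{x_2}\big(F_{zz}\zeta\zeta+2F_{zz'}\zeta\zeta'+F_{z'z'}\zeta'\zeta'\big)\,dx .$$

Of the end term $\Omega$, given by McShane's (10.13), we need only that it is quadratic in $u$ and linear in $\lambda$.

Let $C(x,\lambda)$ be the restriction of $F_{z'z'}$ to the null space of $\phi_{z'}$. Let $\Lambda$ be the cone of multipliers with $\lambda^0\geq0$ and $C(x,\lambda)\geq0$ for all $x$. Let $\Lambda_+$ be the subcone on which $C(x,\lambda)$ is positive definite for all $x$. If $\Lambda_+$ is not empty, its closure is $\Lambda$. The two conditions are these⁽⁸⁾.

(N) *For each $\eta$ in $H$ there is a $\lambda\neq0$ in $\Lambda$ with $J_2(\eta;\lambda)\geq0$.*

(S) *For each $\eta\neq0$ in $H$ there is a $\lambda$ in $\Lambda_+$ with $J_2(\eta;\lambda)>0$.*

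A multiplier $\lambda\neq0$ will be called *flat* if $\lambda^0=0$ and $C(x,\lambda)\equiv0$. If one exists, then both $\lambda$ and $-\lambda$ lie in $\Lambda$, and (N) holds trivially. The linear function

$$\ell(\lambda)=\lambda^0+\int_{x_1}^{x_2}\operatorname{tr}C(x,\lambda)\,dx$$

is positive on $\Lambda_+$. If there is no flat multiplier, it is positive at every nonzero point of $\Lambda$, and the section $\ell=1$ of $\Lambda$ is compact.

LEMMA 1. *The operator $B$ on $H$ defined by $\langle B\eta,\eta\rangle=N(\eta)$ has finite trace. For each compact set $Y\subset\Lambda_+$ there are positive constants $a,c$ such that*

$$J_2(\eta;\lambda)+aN(\eta)\geq c\|\eta\|^2\qquad(\eta\in H,\ \lambda\in Y).\tag{2.1}$$

The components of $u$ and of $\zeta(x)$ are bounded linear functionals on $H$, uniformly in $x$. By Bessel's inequality, the sum of $N$ over an orthonormal basis is therefore finite. Next, the equations of variation bound the component of $\zeta'$ orthogonal to the null space of $\phi_{z'}$ by a multiple of $|\zeta|$. Since $C$ is uniformly positive on $[x_1,x_2]\times Y$, the integrand of $J_2$ is at least $c|\zeta'|^2-c'|\zeta|^2$ for suitable positive $c,c'$. This gives (2.1).

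For $\lambda$ in $\Lambda_+$, the form $J_2(\cdot\,;\lambda)$ thus has a sequence of eigenvalues $\sigma_1(\lambda)\leq\sigma_2(\lambda)\leq\cdots$ relative to $N$, repeated according to multiplicity. These are the *characteristic numbers* of the accessory problem for $\lambda$.

**3. Statement of the theorems.** Let $Y\subset\Lambda_+$ be a compact convex polytope of dimension $k$. We wish to compute

$$\sigma(Y)=\inf_{N(\eta)=1}\ \max_{\lambda\in Y}J_2(\eta;\lambda).$$

Identify the affine hull of $Y$ with $\mathbb R^k$, and write $Y=\{l_1\geq0,\dots,l_M\geq0\}$ with non-constant affine functions $l_j$. Put

$$w(\lambda)=\prod_{j=1}^M l_j(\lambda)^{-p},\qquad p=4(k+3)^3 .\tag{3.1}$$

Choose $a,c$ as in Lemma 1, and let $P(\lambda)$ be the operator of the form $J_2(\cdot\,;\lambda)+aN$. It is affine in $\lambda$, so it is also defined for complex $\lambda$, on the complexification of $H$. On the tube $Y+i\mathbb R^k$ its real part is at least $c$, and hence $\|P^{-1}\|\leq1/c$. The Fredholm determinant

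$$\Delta(\lambda,s)=\det\big(I-sP(\lambda)^{-1}B\big)\tag{3.2}$$

is analytic in the interior of the tube. For real $\lambda$ it is the product displayed in §1. It does not vanish for $|s|<c/\|B\|$, and there we take the square root which equals $1$ at $s=0$. For $\lambda$ interior to $Y$ define

$$Z(s)=\int_{\mathbb R^k}\Delta(\lambda+i\xi,s)^{-1/2}\,w(\lambda+i\xi)\,d\xi=\sum_{\nu=0}^\infty z_\nu s^\nu .\tag{3.3}$$

If $k=0$ we understand $Z=\Delta^{-1/2}$. The coefficient $z_\nu$ involves only the traces of the first $\nu$ powers of the Green's operator $P^{-1}B$.

THEOREM I. *The integral* (3.3) *converges for small $s$ and is independent of $\lambda$. All the $z_\nu$ are positive, and with $R=a+\sigma(Y)$ we have*

$$z_\nu\geq\frac{z_0\,R^{-\nu}}{8(\nu+1)^{(k+1)/2}},\qquad \lim_{\nu\to\infty}z_\nu^{1/\nu}=\frac1R .\tag{3.4}$$

*Thus the radius of convergence of $Z$ is $a+\sigma(Y)$.*

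*More generally, let $H$ be any real separable Hilbert space, $B\geq0$ a nonzero operator of finite trace, and $P(\lambda)$ an affine family of bounded symmetric operators with $P(\lambda)\geq c>0$ on a polytope $Y$. Then the same conclusions hold with*

$$R=\inf_{\langle B\eta,\eta\rangle=1}\ \max_{\lambda\in Y}\langle P(\lambda)\eta,\eta\rangle .$$

No skill is needed in the choice of $Y$. Take any sequence dense in the section $\ell=1$ of $\Lambda_+$, and let $Y_q$ be the convex hull of its first $q$ terms. Its dimension is at most the order of abnormality. Let $a_q$ be the constant chosen for $Y_q$, and $R_q$ the radius of convergence of its series (3.3).

THEOREM II. *Let the hypotheses of §2 hold, and let $\Lambda_+$ be non-empty.*

(1) *Condition* (S) *holds if and only if $R_q>a_q$ for some $q$. This is so if and only if, for some $Y=Y_q$ and some $\nu$,*

$$8(\nu+1)^{(k+1)/2}a^\nu z_\nu<z_0 .\tag{3.5}$$

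*In that case, by McShane's theorem, $E$ furnishes a proper weak relative minimum.*

(2) *If there is no flat multiplier, condition* (N) *holds if and only if $\lim(R_q-a_q)\geq0$.*

COROLLARY. *Let two problems satisfy the hypotheses of Theorem II. Suppose a linear isomorphism of their multiplier spaces carries one cone $\Lambda_+$ onto the other, and that corresponding multipliers in some non-empty open subset of $\Lambda_+$ have the same characteristic numbers. Then* (S) *holds for both problems or for neither.*

**4. A convergence lemma.** We first deduce Theorem II and the corollary from Theorem I. The following lemma is a form of McShane's compactness argument.

LEMMA 2. *Suppose that $N(\eta_q)=1$ and that $J_2(\eta_q;\lambda)$ is bounded above for one $\lambda$ in $\Lambda_+$. Then a subsequence converges weakly to an $\eta$ with $N(\eta)=1$, and along it $J_2(\eta;\lambda)\leq\liminf J_2(\eta_q;\lambda)$ for every $\lambda$ in $\Lambda_+$.*

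The sequence is bounded by (2.1). The form $N$ is weakly continuous, since $B$ is compact. For each $\lambda$ in $\Lambda_+$, some form $J_2+aN$ is non-negative, hence convex and weakly lower semi-continuous. This proves the lemma. In particular the infimum defining $\sigma(Y)$ is attained.

By Theorem I, $R_q-a_q=\sigma(Y_q)$. These numbers increase to a limit $\sigma^*\leq\infty$. If $\sigma^*$ is finite, apply Lemma 2 to variations attaining the $\sigma(Y_q)$. By the density of our sequence of multipliers, we obtain an $\eta\neq0$ with

$$J_2(\eta;\lambda)\leq\sigma^*\ell(\lambda)\qquad(\lambda\in\Lambda).$$

So (S) fails if $\sigma^*\leq0$, and in the absence of flat multipliers (N) fails if $\sigma^*<0$.

Conversely, $\sigma(Y_q)>0$ implies (S). If $\sigma^*\geq0$ and there is no flat multiplier, then for each $\eta$ the maximum of $J_2(\eta;\cdot)$ on the compact section $\ell=1$ of $\Lambda$ is non-negative, which is (N). Finally, the first part of (3.4) shows that (3.5) implies $R>a$. The second part shows that $R>a$ implies (3.5) for all large $\nu$. Theorem II follows.

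For the corollary, note that $\Lambda_+$ has interior points in $L$. Any polytope in $\Lambda_+$ can be enlarged within $\Lambda_+$ to a polytope $Y$ of full dimension whose interior meets the given open set, and enlargement does not decrease $\sigma$. With a common value of $a$, the two functions $\Delta$ agree on an open set of real $\lambda$, hence throughout the tube. By Theorem I the two values of $\sigma(Y)$ agree, and the corollary follows.

**5. A representation of the determinant.** We now prove Theorem I in its general form. If $k=0$, then $Z$ is a product of factors $(1-s/R_j)^{-1/2}$, with least $R_j$ equal to $R$, and the assertions follow from the binomial series. We therefore suppose $k\geq1$. The inner product is extended bilinearly to complex vectors.

For $\lambda$ interior to $Y$ and $\xi$ in $\mathbb R^k$, define linear functions $\tau_j(\xi)$ by

$$l_j(\lambda+i\xi)=l_j(\lambda)(1+i\tau_j),\qquad \tau=\Big(\sum_j\tau_j^2\Big)^{1/2}.$$

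Since $Y$ is bounded, $\tau$ is a Euclidean norm on $\mathbb R^k$. Also

$$|w(\lambda+i\xi)|\leq w(\lambda)(1+\tau^2)^{-p/2}.\tag{5.1}$$

As $p>k$, the product of $w$ with any bounded analytic function on the open tube is integrable over $\lambda+i\mathbb R^k$. By Cauchy's theorem its integral is independent of $\lambda$.

Let $e_j$ be an orthonormal basis with $Be_j=b_je_j$. Let $g_j$ be independent standard normal variables, and put

$$\psi=\sum_j b_j^{1/2}g_je_j .$$

Since $0<\sum b_j<\infty$, this is almost surely a nonzero element of $H$. We write $\mathbb E$ for the mean value.

LEMMA 3. *The integral* (3.3) *converges for $|s|<c/\|B\|$, and*

$$z_\nu=\frac{\mathbb E\,I_\nu(\psi)}{2^\nu\nu!},\qquad I_\nu(\psi)=\int_{\mathbb R^k}\langle P(\lambda+i\xi)^{-1}\psi,\psi\rangle^\nu\,w(\lambda+i\xi)\,d\xi .\tag{5.2}$$

For real $\lambda$, the Gaussian vector $P^{-1/2}\psi$ has covariance $P^{-1/2}BP^{-1/2}$. The eigenvalues $\kappa_j$ of this operator are those of $P^{-1}B$. Hence $\langle P^{-1}\psi,\psi\rangle$ is distributed as $\sum\kappa_jg_j^2$, and we have the classical identity

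$$\Delta(\lambda,s)^{-1/2}=\mathbb E\exp\big(\tfrac s2\langle P(\lambda)^{-1}\psi,\psi\rangle\big).\tag{5.3}$$

Throughout the tube the exponential is dominated by $\exp(|s|\,\|\psi\|^2/2c)$, whose mean is finite for $|s|<c/\|B\|$. Both members of (5.3) are therefore analytic in the open tube, and the identity persists there. The same bound permits us to expand the exponential, multiply by $w$, and integrate term by term. This proves the lemma.

**6. A positivity lemma.** In this section $\psi$ is a fixed nonzero vector. For real $\lambda$ in $Y$ put

$$S(\lambda)=\frac1{\langle P(\lambda)^{-1}\psi,\psi\rangle}=\min_{\langle\psi,\eta\rangle=1}\langle P(\lambda)\eta,\eta\rangle,\qquad S^*=\max_YS .\tag{6.1}$$

The function $S$ is positive and concave. We shall estimate it for complex multipliers with constants independent of $H$, $P$ and $\psi$.

LEMMA 4. *The function $S$ is analytic in the open tube. For $\lambda$ interior to $Y$,*

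$$S(\lambda+i\xi)=S(\lambda)\big(1+i\delta(\xi)+\rho(\xi)\big),$$

*where $S(\lambda)\delta(\xi)$ is the derivative of $S$ at $\lambda$ in the direction $\xi$. There is a quadratic form $V(\xi)$ such that*

$$0\leq V\leq\tau^2,\qquad \operatorname{Re}\rho\geq\frac V{1+\tau^2},\qquad|\rho-V|\leq\tau V .\tag{6.2}$$

*In particular $\operatorname{Re}S(\lambda+i\xi)\geq S(\lambda)$.*

Give $H$ the inner product $(\eta,\eta')=\langle P(\lambda)\eta,\eta'\rangle$. Write $P(\lambda+i\xi)=P(\lambda)(I+iA)$. Then $A$ is linear in $\xi$ and symmetric for the new product. For $\xi\neq0$ both points $\lambda\pm\xi/\tau$ lie in $Y$, because $|\tau_j|\leq\tau$. Hence $I\pm A/\tau\geq0$, and the norm of $A$ is at most $\tau$.

Let $e$ be the unit vector in the direction of $P(\lambda)^{-1}\psi$. Then

$$\langle P(\lambda+i\xi)^{-1}\psi,\psi\rangle=S(\lambda)^{-1}\big((I+iA)^{-1}e,e\big).$$

Write $Ae=\delta e+v$ with $v$ orthogonal to $e$, and let $A_0$ be the compression of $A$ to the orthogonal complement of $e$. Eliminating the component in that complement, we find

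$$\big((I+iA)^{-1}e,e\big)=\frac1{1+i\delta+\rho},\qquad\rho=\big((I+iA_0)^{-1}v,v\big).$$

Put $V=(v,v)$. By the spectral theorem, $\rho$ is the integral of $(1+it)^{-1}$ with respect to a positive measure of mass $V$ on $[-\tau,\tau]$. This gives (6.2). Since $\delta$ is linear in $\xi$ and $\rho=O(|\xi|^2)$, the assertion about the derivative follows too.

LEMMA 5. *For $t\geq0$ the integral*

$$h(t)=\int_{\mathbb R^k}e^{-tS(\lambda+i\xi)}\,w(\lambda+i\xi)\,d\xi$$

*is positive, and*

$$h(t)\geq\tfrac14\,z_0\,e^{-tS^*}(1+tS^*)^{-k/2}.\tag{6.3}$$

We use the saddle point method, with an error bound that is uniform in $t$ and $\psi$⁽⁹⁾. The integral is independent of $\lambda$. It is real, since replacing $\xi$ by $-\xi$ conjugates the integrand. Choose for $\lambda$ the interior point of $Y$ at which $tS+p\sum\log l_j$ is greatest. There

$$tS(\lambda)\,\delta(\xi)+p\sum_j\tau_j(\xi)=0$$

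for all $\xi$. The integrand is therefore $e^{-tS(\lambda)}w(\lambda)e^{-\Psi}$, where

$$\Psi=tS(\lambda)\rho+p\sum_j\big(\log(1+i\tau_j)-i\tau_j\big).$$

Put

$$\beta=p/2,\qquad U=tS(\lambda)V,\qquad Q=U+\beta\tau^2 .$$

Thus $Q$ is a positive definite quadratic form in $\xi$. For real $y$ we have $|\log(1+iy)-iy-y^2/2|\leq|y|^3/3$. With (6.2), this gives

$$|\Psi-Q|\leq\tau U+\tfrac23\beta\tau^3\leq\tau Q\leq\beta^{-1/2}Q^{3/2}.$$

From (6.2) and the inequality $\log(1+y)\leq y$ we also obtain

$$\operatorname{Re}\Psi\geq\frac U{1+\tau^2}+\beta\log(1+\tau^2)\geq\beta\log\Big(1+\frac Q\beta\Big).$$

The last member is a lower bound for $Q$ as well. Integrating the exponential along the segment from $Q$ to $\Psi$, we conclude that

$$|e^{-\Psi}-e^{-Q}|\leq\beta^{-1/2}Q^{3/2}(1+Q/\beta)^{-\beta}.\tag{6.4}$$

Let $\gamma=(k+3)/2$, so that $\gamma\geq2$ and $\beta=16\gamma^3$. For $j=0$ or $3$ put $\gamma_j=(k+j)/2$. For any positive definite form $Q$, a linear substitution and polar coordinates give

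$$\frac{\int Q^{j/2}(1+Q/\beta)^{-\beta}d\xi}{\int e^{-Q}d\xi}=\frac{\Gamma(\gamma_j)}{\Gamma(k/2)}\cdot\frac{\beta^{\gamma_j}\Gamma(\beta-\gamma_j)}{\Gamma(\beta)}\leq2\gamma^{j/2}.\tag{6.5}$$

To verify the inequality, recall that $\Gamma'(y)/\Gamma(y)$ is less than $\log y$, and for $y>1$ greater than $\log(y-1)$. The first quotient of gamma functions is thus at most $\gamma^{j/2}$. The second factor is at most

$$\Big(1-\frac{\gamma+1}\beta\Big)^{-\gamma}\leq\Big(1-\frac{\gamma(\gamma+1)}\beta\Big)^{-1}\leq2 .$$

Since $2\gamma^{3/2}\beta^{-1/2}=\tfrac12$, relations (6.4) and (6.5) yield

$$h(t)\geq\tfrac12\,e^{-tS(\lambda)}w(\lambda)\int e^{-Q}d\xi>0 .\tag{6.6}$$

In particular $z_0=h(0)>0$. Now $S(\lambda)\leq S^*$ and $Q\leq(1+tS^*)\beta\tau^2$, so that

$$\int e^{-Q}d\xi\geq(1+tS^*)^{-k/2}\int e^{-\beta\tau^2}d\xi .$$

On the other hand, $z_0$ may be computed at the same point $\lambda$. By (5.1), and by (6.5) with $j=0$ for the form $\beta\tau^2$,

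$$z_0\leq w(\lambda)\int(1+\tau^2)^{-\beta}d\xi\leq2w(\lambda)\int e^{-\beta\tau^2}d\xi .$$

Substitution in (6.6) gives (6.3).

**7. Proof of Theorem I.** Introduce the norm and dual norm

$$\|\eta\|_Y^2=\max_{\lambda\in Y}\langle P(\lambda)\eta,\eta\rangle,\qquad\|\psi\|_*=\sup_{\|\eta\|_Y\leq1}\langle\psi,\eta\rangle .$$

We use the following minimax theorem⁽¹⁰⁾. Suppose a real function is continuous and concave in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set. Then the maximum in the first variable and the infimum in the second may be interchanged. Applied to (6.1), this gives $S^*=\|\psi\|_*^{-2}$.

LEMMA 6. *There is a constant $K$, depending only on $w$ and $Y$, such that for $\psi\neq0$ and $\nu\geq1$*

$$\tfrac14z_0(\nu+1)^{-k/2}\|\psi\|_*^{2\nu}\leq I_\nu(\psi)\leq K(\nu+1)^{pM}\|\psi\|_*^{2\nu}.\tag{7.1}$$

Since $\operatorname{Re}S(\lambda+i\xi)\geq S(\lambda)>0$, Fubini's theorem gives

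$$I_\nu=\int S^{-\nu}w\,d\xi=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}h(t)\,dt .$$

Insert (6.3) and put $y=tS^*$. The probability density $y^{\nu-1}e^{-y}/\Gamma(\nu)$ has mean $\nu$, and $(1+y)^{-k/2}$ is convex. Jensen's inequality gives the lower bound.

For the upper bound, fix an interior point $\lambda'$ of $Y$, and let $S$ attain its maximum at $\lambda''$. Compute $I_\nu$ at $\lambda=\epsilon\lambda'+(1-\epsilon)\lambda''$, where $\epsilon=1/(\nu+1)$. By concavity and Lemma 4, $|S(\lambda+i\xi)|\geq(1-\epsilon)S^*$. Also $|l_j(\lambda+i\xi)|\geq\epsilon|l_j(\lambda'+i\xi)|$. Since $(1-\epsilon)^{-\nu}<3$, we may take $K=3\int|w(\lambda'+i\xi)|\,d\xi$. This proves the lemma.

It remains to estimate the moments of $\|\psi\|_*$. By the definition of $R$,

$$\sup_{\|\eta\|_Y\leq1}\langle B\eta,\eta\rangle=1/R .$$

If $\|\eta\|_Y\leq1$, then $\|\psi\|_*\geq|\langle\psi,\eta\rangle|$, and $\langle\psi,\eta\rangle$ is a normal variable with mean zero and variance $\langle B\eta,\eta\rangle$. Hence

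$$\frac{\mathbb E\|\psi\|_*^{2\nu}}{2^\nu\nu!}\geq\binom{2\nu}\nu4^{-\nu}R^{-\nu}\geq\frac{R^{-\nu}}{2\sqrt\nu}.$$

With (5.2) and (7.1), this proves that $z_\nu>0$ and gives the first part of (3.4).

For the opposite estimate, split the series for $\psi$ after $r$ terms. If $\|\eta\|_Y\leq1$, then $\sum b_j\langle e_j,\eta\rangle^2\leq1/R$ and $\|\eta\|^2\leq1/c$. By Schwarz' inequality, for every $\epsilon>0$,

$$\|\psi\|_*^2\leq\frac{1+\epsilon}R\sum_{j\leq r}g_j^2+\frac{1+1/\epsilon}c\sum_{j>r}b_jg_j^2 .$$

Choose $r$ so large that $(1+1/\epsilon)b_j/c\leq1/R$ for $j>r$. The coefficients of the $g_j^2$ are then summable, and none exceeds $(1+\epsilon)/R$. Therefore

$$\sum_\nu\frac{\mathbb E\|\psi\|_*^{2\nu}}{2^\nu\nu!}\,s^\nu=\mathbb E\exp\big(\tfrac s2\|\psi\|_*^2\big)<\infty\qquad\Big(0<s<\frac R{1+\epsilon}\Big).$$

Since $\epsilon$ is arbitrary, (5.2) and (7.1) give $\limsup z_\nu^{1/\nu}\leq1/R$. This completes the proof of Theorem I.

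**8. Other exponents.** The exponent $-1/2$ in (3.3) is what distinguishes McShane's condition from the older condition with a single multiplier.

LEMMA 7. *Let $d$ be a positive integer with $(d+1)(d+2)/2>k+1$. If $\Delta^{-1/2}$ is replaced by $\Delta^{-d/2}$ in* (3.3), *the radius of convergence becomes $a+\max_Y\sigma_1(\lambda)$.*

Apply Theorem I to the sum of $d$ copies of $H$. The radius is the infimum of $\max_Y\operatorname{tr}P(\lambda)X$ over operators $X\geq0$ of rank at most $d$ with $\operatorname{tr}BX=1$. If every finite rank is allowed, the minimax theorem shows that this infimum is $a+\max_Y\sigma_1$.

We now reduce the rank by the method of Barvinok and Pataki⁽¹¹⁾. If $X$ has rank greater than $d$, the symmetric operators on its range form a space of dimension greater than $k+1$. One of them, $D\neq0$, therefore has $\operatorname{tr}BD=0$ and $\operatorname{tr}P(\lambda)D$ independent of $\lambda$. Changing the sign of $D$ if necessary, we may suppose the latter trace non-positive. Since $P$ is positive definite, $D$ has a negative eigenvalue. For a suitable $t>0$, the operator $X+tD$ is non-negative, has smaller rank, and gives no larger maximum. Repetition proves the lemma.

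For $k\leq1$ we may take $d=1$. This agrees with McShane's result that one multiplier suffices when the order of abnormality is at most one⁽²⁾.

**9. Conjugate points.** In this section we restrict the problem. The end points are fixed, an integral $\int f_0(x,y,y')\,dx$ is to be minimized, and finitely many integrals $\int f_j(x,y,y')\,dx$ have prescribed values. We assume that $E$, prolonged a little beyond $x_2$, is an extremal of each of these integrals, including the first.

When this problem is written as a problem of Bolza, the multipliers are arbitrary constants. The variations may be identified with the functions $\eta(x)$ which vanish at both ends and have square-summable derivatives. The form $J_2$ is the second variation of $\int F\,dx$, where $F=\sum\lambda^jf_j$. Each $\lambda$ in $\Lambda_+$ has its points conjugate to $x_1$ in the usual sense.

Let $Y\subset\Lambda_+$ be a polytope. Let $\bar x$ be a conjugate point of multiplicity $r$ for a multiplier $\bar\lambda$ in $Y$. We shall see that, for each $\lambda$ in $Y$, the $r$ conjugate points of $\bar\lambda+t(\lambda-\bar\lambda)$ near $\bar x$ have the form

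$$\bar x+t\kappa_j(\lambda)+o(t)\qquad(t\downarrow0;\ j=1,\dots,r).\tag{9.1}$$

Form the series (3.3) with the $r$ numbers $\kappa_j(\lambda)$ in place of the characteristic numbers, and with any $a>0$ making all the $\kappa_j+a$ positive on $Y$. We call $\bar x$ *stationary* if the radius of convergence is at most $a$. The definition involves only the positions of conjugate points. For $r=1$ it means that $\kappa_1\leq0$ on $Y$: to first order, no change of multiplier within $Y$ moves the point to the right.

THEOREM III. *For the problems of this section, $\sigma(Y)>0$ if and only if no multiplier in $Y$ has a stationary conjugate point on $x_1<x\leq x_2$. Hence* (S) *holds if and only if this is so for some polytope $Y\subset\Lambda_+$.*

Let $W$ be the $r$-dimensional space of accessory extremals for $\bar\lambda$ which vanish at $x_1$ and $\bar x$. We extend them by zero beyond $\bar x$. The form $G(\eta)=F_{y'y'}\eta'\eta'$, evaluated at $\bar x-0$ with the multiplier $\bar\lambda$, is positive definite on $W$.

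Choose a fine fixed subdivision of $[x_1,\bar x]$, and let its last point $x$ vary near $\bar x$. Morse's index form⁽¹⁾ is the value of the second variation on the broken accessory extremal which vanishes at $x_1$ and $x$ and has given values at the intermediate points. It is of class $C^1$ in $(x,\lambda)$. Its index is the number of conjugate points between $x_1$ and $x$, and its null space at $(\bar x,\bar\lambda)$ is $W$.

By the formula for the first variation with a moving end point, the derivative of this form in the direction $(\kappa,\lambda-\bar\lambda)$, restricted to $W$, is

$$J_2(\eta;\lambda)-\kappa G(\eta).$$

Suppose this form is nonsingular on $W$. For small $t>0$, the index at $(\bar x+t\kappa,\ \bar\lambda+t(\lambda-\bar\lambda))$ then exceeds the index at $(\bar x,\bar\lambda)$ by the index of this form. This proves (9.1), and shows that the $\kappa_j(\lambda)$ are the eigenvalues of $J_2(\cdot\,;\lambda)$ on $W$ relative to $G$. By Theorem I applied to $W$, the point $\bar x$ is stationary if and only if

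$$\max_{\lambda\in Y}J_2(\eta;\lambda)\leq0\tag{9.2}$$

for some $\eta\neq0$ in $W$. If $\bar x\leq x_2$, this implies $\sigma(Y)\leq0$.

For the converse we argue in the manner of Dmitruk⁽⁵⁾. Let $\sigma(Y)\leq0$. By Lemma 2 there is a least $\bar x$ in $(x_1,x_2]$ such that some $\eta\neq0$ vanishing beyond $\bar x$ satisfies (9.2). Every variation on $[x_1,\bar x]$ is a limit of variations on shorter intervals. So $\max_YJ_2$ is non-negative for all variations on $[x_1,\bar x]$, and $\eta$ minimizes it, with the value zero.

Let $Y_0$ be the face of $Y$ on which $J_2(\eta;\lambda)=0$. The differentials at $\eta$ of the forms $J_2(\cdot\,;\lambda)$, for $\lambda$ in $Y_0$, make up a compact convex set of linear functionals. If this set did not contain zero, some variation on $[x_1,\bar x]$ would make all of them negative, and $\eta$ would not minimize. Hence $\eta$ is an accessory extremal on $[x_1,\bar x]$ for some $\bar\lambda$ in $Y_0$. By (9.2) the conjugate point $\bar x$ is stationary, and the theorem is proved.

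We have not obtained a criterion in terms of conjugate points for general differential side conditions, where the form corresponding to $G$ may be singular. Theorems I and II are free of this restriction.

**10. An example.** Let $X>\pi$. Among plane curves $y=(y_1,y_2)$ vanishing at $0$ and $X$, we minimize

$$\frac12\int_0^X\big(|y'|^2-|y|^2\big)\,dx\qquad\text{subject to}\qquad\frac12\int_0^X(y_1^2-y_2^2)\,dx=\int_0^Xy_1y_2\,dx=0 .$$

The arc $y=0$ has order of abnormality two, and $\Lambda_+$ is given by $\lambda^0>0$. Take $\lambda^0=1$, and put $\rho=|(\lambda^1,\lambda^2)|$ and $b=(\pi/X)^2<1$. Then

$$J_2=\int_0^X\big(|\eta'|^2-|\eta|^2+\lambda^1(\eta_1^2-\eta_2^2)+2\lambda^2\eta_1\eta_2\big)\,dx .$$

The characteristic numbers are $j^2b-1\pm\rho$ for $j=1,2,\dots$. Thus every multiplier in $\Lambda_+$ has a negative one.

Let $Y$ be a polygon containing the disc $\rho\leq3/2$, and let $N(\eta)=1$. After a rotation of the $y$-plane, the components of $\eta$ are orthogonal in $L^2$, with squared norms $t\geq\frac12$ and $1-t$. The Dirichlet integral of a normalized function is at least $b$, and the sum of those of two orthonormal functions is at least $5b$. Hence $\int|\eta'|^2dx\geq b(4-3t)$. The greatest value of the terms in $\lambda^1,\lambda^2$ on the disc $\rho\leq3b/2$ is $\frac32b(2t-1)$. Adding, we find $\max_YJ_2\geq\frac52b-1$. Equality holds when $\eta$ is a multiple of $(\sin(\pi x/X),\sin(2\pi x/X))$. Therefore

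$$\sigma(Y)=\tfrac52b-1,\qquad\max_Y\sigma_1=b-1 .$$

By Theorem I the radius of convergence of $Z$ is $a+\frac52b-1$, so the test (3.5) succeeds exactly when $X<\pi\sqrt{5/2}$. By Lemma 7 the exponent $-1$ would give the radius $a+b-1$, and the test would fail for every $X>\pi$.

The cause can be seen in the two factors of $\Delta$ with $j=1$. At $(\lambda^1,\lambda^2)=i\xi$ their numerators have the product $\epsilon^2+|\xi|^2$, where $\epsilon=a+b-1-s$. For $\epsilon>0$,

$$\int_{|\xi|<1}(\epsilon^2+|\xi|^2)^{-1/2}d\xi=2\pi\big(\sqrt{1+\epsilon^2}-\epsilon\big).$$

The right member continues analytically through $\epsilon=0$, whereas the exponent $-1$ produces a logarithm.

In the language of §9, the double conjugate point $\pi$, which belongs to $\rho=0$, is not stationary. The first stationary one is $\pi\sqrt{5/2}$. It belongs to $\rho=3/5$, where the conjugate points $\pi(1-\rho)^{-1/2}$ and $2\pi(1+\rho)^{-1/2}$ coincide.

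---

(1) M. Morse, *Sufficient conditions in the problem of Lagrange with variable end conditions*, American Journal of Mathematics, vol. 53 (1931); *The Calculus of Variations in the Large*, 1934.

(2) E. J. McShane, *Sufficient conditions for a weak relative minimum in the problem of Bolza*, Transactions of the American Mathematical Society, vol. 52 (1942), Theorem II; *On the second variation in certain abnormal problems of the calculus of variations*, American Journal of Mathematics, vol. 63 (1941), pp. 516–530. References to sections and formulas are to the first of these.

(3) M. J. Cox, *On necessary conditions for relative minima*, American Journal of Mathematics, vol. 66 (1944). M. R. Hestenes, *An indirect sufficiency proof for the problem of Bolza in nonparametric form*, Transactions of the American Mathematical Society, vol. 62 (1947). E. S. Levitin, A. A. Milyutin and N. P. Osmolovskii, *Conditions of high order for a local minimum in problems with constraints*, Russian Mathematical Surveys, vol. 33 (1978).

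(4) A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, 2000. A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, 2004, chaps. 20 and 21. For piecewise regular extremals see A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434.

(5) A. V. Dmitruk, *Jacobi-type conditions for the problem of Bolza with inequalities*, Mathematical Notes, vol. 35 (1984).

(6) A. Agrachev and A. Lerario, *Systems of quadratic inequalities*, Proceedings of the London Mathematical Society, (3), vol. 105 (2012); arXiv:1012.5731.

(7) A. Barvinok, *Feasibility testing for systems of real quadratic equations*, Discrete and Computational Geometry, vol. 10 (1993). A. Barvinok and M. Rudelson, *When a system of real quadratic equations has a solution*, Advances in Mathematics, vol. 403 (2022). T. Gallay and D. Serre, *Numerical measure of a complex matrix*, Communications on Pure and Applied Mathematics, vol. 65 (2012).

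(8) We omit the Weierstrass condition from (N). It makes no difference whether (N) is required on all of $H$ or only for variations of class $C^1$. For either (N) is trivial, or the normalized multipliers form a compact set and it suffices that these variations be dense. To see that they are, approximate the component of $\zeta'$ in the null space of $\phi_{z'}$ by a continuous one, and note that the end conditions are finitely many bounded linear conditions.

(9) Compare H. E. Daniels, *Saddlepoint approximations in statistics*, Annals of Mathematical Statistics, vol. 25 (1954). The control of the cubic terms by the quadratic ones is modelled on the self-concordant barriers of Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, 1994.

(10) Ky Fan, *Minimax theorems*, Proceedings of the National Academy of Sciences, vol. 39 (1953).

(11) A. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete and Computational Geometry, vol. 13 (1995). G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Mathematics of Operations Research, vol. 23 (1998).
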